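\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\begin{document}
\title{A Short Proof of Positive-Rate Covert Communication in
Continuous Time with an Uninformed Jammer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Towsley and Goeckel showed that an uninformed jammer and an unlimited secret key allow Alice to send on the order of $WT$ bits to Bob in $T$ seconds, reliably and hidden from a warden Willie, over continuous-time additive white Gaussian noise (AWGN) channels of approximate bandwidth $W$. They use one construction when the path-loss from Alice to Willie is known and another when only bounds on it are known. We give a short proof of both cases with a single construction. Alice and the jammer send Gaussian symbols at rate $2W$ under a slowly varying window, using any pulse of bandwidth $W$ with a bounded spectrum. At this rate the pulse trains are stationary. Hence, for any fixed timing offset and up to an error that vanishes with $T$, Alice's only effect on Willie is a small shift of the jammer's random power. No analysis of Willie's optimal detector is needed.
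\end{abstract}

\section{Introduction}
In covert communication, a transmitter (Alice) must deliver a message to a receiver (Bob) while a warden (Willie) remains unsure whether she transmitted at all. Bash \textit{et al.} \cite{BGT} showed that $n$ uses of an AWGN channel carry only on the order of $\sqrt n$ such bits. More is possible if Willie is uncertain about his background \cite{Lee}. Sobers \textit{et al.} \cite{Sobers} supplied this uncertainty with a jammer that does not know whether Alice is active. Their jammer sends Gaussian noise of uniformly random power, Alice uses a secret Gaussian codebook, and a positive rate results in discrete time.

The passage to continuous time is not automatic. If Alice and the jammer use ordinary pulse trains, Willie can exploit a timing offset between them \cite{Asilomar}, for instance by canceling the interference \cite{LTG}. Li, Towsley and Goeckel \cite{LTG} therefore placed the pulses at random times. For known path-loss, they hide Alice in a random number of pulses, and analyze a genie-aided detector through a sufficient statistic, likelihood ratio ordering and the law of large numbers. For unknown path-loss, they hide her in a Poisson set of power levels, which calls for a second sufficient statistic and a comparison of Poisson laws. Their main result is that order $WT$ bits are achievable in both cases. Later treatments of the continuous-time problem include \cite{LSTG} and \cite{Gillani}. We have not examined the full texts of these two, and our comparison is with \cite{LTG}.

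In this paper we prove the main result of \cite{LTG}, in its model, by changing the symbol rate instead of randomizing the pulse times. At $2W$ symbols per second, a Gaussian pulse train is stationary. A delayed and attenuated copy of it, added to an independent copy, is again such a train with a different power. This one fact handles both the timing offset and the unknown path-loss. A window takes care of the two ends of the transmission, and a union bound gives reliability. The delays and Bob's error probability, which \cite{LTG} does not analyze in detail, are covered explicitly. The threshold-test theorem of \cite{LTG} is a step specific to its first construction, and we neither use nor reprove it.

The ingredients are known. The uniform jammer power, the secret Gaussian codebook, and the view of Alice as a shift of that power are from \cite{Sobers}, which also notes that bounds on the path-losses suffice in discrete time. Stationarity at a sufficiently high symbol rate is classical (see \cite{GF} for the general theory), and faster-than-Nyquist signaling has been studied for covertness in \cite{FTN,Milcom}. The decoding bound is the usual cutoff-rate argument \cite{WJ}. Our contribution is to combine them, with the window, into a short proof.

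\section{System Model and Metrics}
\subsection{System Model}
We use the model of \cite{LTG} in complex baseband, with $L^2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Complex Gaussian variables and processes are zero-mean and circularly symmetric.

Alice and the jammer send pulse-shaped waveforms $x_a$ and $x_j$ on $[0,T]$, subject to $\E\|x_a\|^2\le\sigma_a^2T$ and $\E\|x_j\|^2\le\sigma_j^2T$, where $\sigma_a^2,\sigma_j^2>0$. As in \cite[App.~B]{LTG}, a waveform has approximate bandwidth $W$ if it is a long windowed segment of a stationary process of bandwidth $W$. Appendix~A quantifies this. Alice and Bob share a key of unlimited length, which is used once. The jammer acts independently of the key, the message and Alice's decision to transmit.

After scaling each receiver's output and resetting its clock, Willie and Bob observe
\begin{align}
z(t)&=x_j(t)+\sqrt g\,x_a(t-\tau)+N^{(w)}(t),\label{z}\\
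y(t)&=x_a(t)+\sqrt{g'}\,x_j(t-\tau')+N^{(b)}(t),\label{y}
\end{align}
with $x_a=0$ if Alice is silent. Here $g=(d_{jw}/d_{aw})^r$ and $g'=(d_{ab}/d_{jb})^r$, where the $d$'s are the distances between the parties and $r$ is the path-loss exponent. The relative delays $\tau$ and $\tau'$ are arbitrary constants, which Alice and the jammer need not know. The noises are white, with levels $N_w,N_b>0$. Level $N_0$ means that $\langle N,\phi\rangle$ is Gaussian with variance $N_0\|\phi\|^2$. As usual, Bob knows the delay and path-loss of his own link from Alice.

If the path-loss to Willie is unknown, we assume only that Alice knows an upper bound $\bar g\ge g$. Such a bound is also assumed in \cite[Sec.~IV]{LTG}. Known path-loss is the special case $\bar g=g$.

\subsection{Metrics}
\subsubsection{Willie}
Willie knows the construction and all channel parameters, but not the key or the jammer's random choices. As in \cite{Zhang}, he may watch the whole time axis. Let $P_{FA}$ and $P_{MD}$ be his false alarm and missed detection probabilities. Alice is \emph{covert} at level $\epsilon$ if $P_{FA}+P_{MD}\ge1-\epsilon$ for every detector.

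\subsubsection{Bob}
Alice is \emph{reliable} at level $\delta$ if Bob's error probability satisfies $P_{e,b}<\delta$. As in \cite{LTG}, all probabilities include the randomness of the key and of the jammer.

\section{Achievable Covert Communications: Known or Unknown Path-Loss}
\subsection{Construction}
Choose any unit-energy pulse $p$ whose Fourier transform $\hat p$ vanishes outside $[-W,W]$ and is bounded, and put $B=\sup|\hat p|^2$. The root raised cosine pulses and the sinc pulse are examples. With $h=1/(2W)$ and independent unit-variance Gaussian symbols $\xi_k$, define the pulse train
\begin{equation}
G(t)=\sqrt h\sum_{k\in\mathbb Z}\xi_k\,p(t-kh).\label{G}
\end{equation}
Let $G_0,G_1,\ldots,G_M$ be independent copies of $G$. Define the window $w(t)=\sin(\pi t/T)$ on $[0,T]$, and $w(t)=0$ elsewhere. Then $\|w\|^2=T/2$ and
\begin{equation}
\|w(\cdot-\tau)-w\|^2\le\tau^2\|w'\|^2=\frac{\pi^2\tau^2}{2T}.\label{w}
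\end{equation}

\subsubsection{Jammer}
The jammer draws $U$ uniformly from $[0,\sigma_j^2]$ and sends $x_j=\sqrt U\,wG_0$.

\subsubsection{Alice}
The key is the codebook $c_m=\sqrt a\,wG_m$, $1\le m\le M$, where $0<a\le\sigma_a^2$. To send message $m$, Alice transmits $x_a=c_m$.

\subsubsection{Bob}
Bob uses the minimum-distance rule: he outputs the index $l$ that maximizes $2\operatorname{Re}\langle y,c_l\rangle-\|c_l\|^2$.

\subsection{Analysis}
\begin{lemma}\label{stat}
$G$ is a stationary Gaussian process with unit power and power spectral density $|\hat p|^2$.
\end{lemma}
\begin{proof}
The functions $\sqrt h\,e^{2\pi ifkh}$, $k\in\mathbb Z$, form an orthonormal basis of $L^2[-W,W]$. In this basis, the $k$th coefficient of $\hat p(f)e^{2\pi ift}$ is $\sqrt h\,p(t-kh)$. Parseval's identity gives
\[
h\sum_k p(t-kh)\overline{p(s-kh)}=\int|\hat p(f)|^2e^{2\pi if(t-s)}\,df.
\]
For $s=t$ both sides equal one, so \eqref{G} converges in mean square. In general the left side is $\E[G(t)\overline{G(s)}]$, and the right side depends only on $t-s$.
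\end{proof}

Both waveforms therefore meet the power and bandwidth constraints. Since $0\le w\le 1$ and $|\hat p|^2\le B$, we also have, for all $\phi\in L^2$,
\begin{equation}
\E|\langle wG,\phi\rangle|^2\le B\|w\phi\|^2\le B\|\phi\|^2.\label{B}
\end{equation}

Write $\V(X,Y)$ for the total variation distance between the laws of $X$ and $Y$. It obeys the triangle and data processing inequalities, and every test between $X$ and $Y$ has $P_{FA}+P_{MD}\ge1-\V(X,Y)$ \cite[Th.~13.1.1]{LR}.

We also use the textbook error probability of binary signaling \cite[Ch.~4]{WJ}. For known signals $s,s'$ in white noise $N$ of level $N_0$, it gives
\[
\V(s+N,s'+N)=1-2Q\Big(\frac{\|s-s'\|}{\sqrt{2N_0}}\Big)\le\frac{\|s-s'\|}{\sqrt{\pi N_0}},
\]
where $Q$ is the standard normal tail. If $(s,s')$ is random and independent of $N$, conditioning on it and applying Jensen's inequality gives
\begin{equation}
\V(s+N,s'+N)\le\sqrt{\frac{\E\|s-s'\|^2}{\pi N_0}}.\label{shift}
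\end{equation}

\subsection{Covert Limit}
\begin{theorem}\label{main}
In the model of Section~II, let $p$ be a unit-energy pulse of bandwidth $W$ with $B=\sup|\hat p|^2<\infty$. Given $\epsilon\in(0,1)$, set
\begin{gather*}
a=\min\Big\{\sigma_a^2,\frac{\epsilon\sigma_j^2}{2\bar g}\Big\},\qquad \nu=N_b+g'\sigma_j^2B,\\
R=\frac{a}{4\nu+2aB},\qquad M=\lceil2^{RT}\rceil.
\end{gather*}
For all $T>0$, all $g\le\bar g$, all delays $\tau,\tau'$, every message and every detector, the construction above satisfies
\begin{align}
P_{FA}+P_{MD}&\ge1-\frac\epsilon2-|\tau|\sqrt{\frac{\pi\bar ga}{2N_wT}},\label{cov}\\
P_{e,b}&\le(2/e)^{RT}.\label{rel}
\end{align}
Hence, for fixed $\tau$, any $\delta>0$ and all large $T$, Alice sends at least $cWT$ bits, covertly at level $\epsilon$ and reliably at level $\delta$. The constant $c=R/W>0$ does not depend on $T$, $\delta$ or the delays.
\end{theorem}

\begin{proof}
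Fix the message $m$.

\emph{Covertness.} Let $z_0$ and $z_1$ be Willie's observations when Alice is silent and active, respectively. Let $\tilde z$ be $z_1$ with Alice's window, but not her pulse train, aligned with the jammer's. Writing $G_m^\tau=G_m(\cdot-\tau)$,
\begin{align*}
z_0&=\sqrt U\,wG_0+N^{(w)},\\
\tilde z&=\sqrt U\,wG_0+\sqrt{ga}\,wG_m^\tau+N^{(w)},\\
z_1&=\sqrt U\,wG_0+\sqrt{ga}\,w(\cdot-\tau)G_m^\tau+N^{(w)}.
\end{align*}
By Lemma~\ref{stat}, $G_m^\tau$ is an independent copy of $G_0$. Covariances of independent Gaussian processes add, so $\tilde z$ has the same law as $\sqrt{U+ga}\,wG_0+N^{(w)}$. This is $z_0$ with $U$ replaced by $U+ga$. By data processing,
\[
\V(z_0,\tilde z)\le\V(U,U+ga)=\frac{ga}{\sigma_j^2}\le\frac\epsilon2.
\]
Since $G_m^\tau$ has unit power, $z_1-\tilde z$ has expected energy $ga\|w(\cdot-\tau)-w\|^2$. By \eqref{w} and \eqref{shift},
\[
\V(\tilde z,z_1)\le|\tau|\sqrt{\frac{\pi ga}{2N_wT}}.
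\]
The triangle inequality gives \eqref{cov}.

\emph{Reliability.} Write $y=c_m+I$, fix $l\ne m$, and put $D=c_l-c_m$. Message $l$ scores at least as high as $m$ exactly when $2\operatorname{Re}\langle I,D\rangle\ge\|D\|^2$. Given $U$ and the codebook, $\langle I,D\rangle$ is Gaussian, with variance at most $\nu\|D\|^2$ by \eqref{B}. The Gaussian tail bound then shows that this event has conditional probability at most $e^{-\|D\|^2/(4\nu)}$.

The process $D$ has the law of $\sqrt{2a}\,wG$. Its Karhunen--Lo\`eve expansion on $[0,T]$ \cite[Ch.~8]{Gallager} gives $\|D\|^2=\sum_i\lambda_i|\zeta_i|^2$. Here the $\zeta_i$ are independent unit-variance complex Gaussians, and $\lambda_i=\E|\langle D,\phi_i\rangle|^2$ for orthonormal functions $\phi_i$. Thus $\lambda_i\le2aB$ by \eqref{B}, and $\sum_i\lambda_i=2a\|w\|^2=aT$. Using $\ln(1+x)\ge x/(1+x)$,
\begin{align*}
\E\,e^{-\|D\|^2/(4\nu)}&=\prod_i\Big(1+\frac{\lambda_i}{4\nu}\Big)^{-1}\\
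&\le\exp\Big(-\sum_i\frac{\lambda_i}{4\nu+\lambda_i}\Big)\le e^{-RT}.
\end{align*}
A union bound over the $M-1\le2^{RT}$ wrong messages gives \eqref{rel}.
\end{proof}

The parameters involve $g$ only through $\bar g$, so Theorem~\ref{main} covers both scenarios of \cite{LTG}. If a fixed pulse shape is dilated to bandwidth $W$, then $BW$ is constant. If in addition the powers are proportional to $W$, as in \cite{LTG} where the energy per pulse is fixed, then $c$ does not depend on $W$ either.

The theorem is consistent with the detectors of \cite{Asilomar,LTG}. They act on trains with symbol rate below $2W$, whose covariance depends on the delay. For a root raised cosine pulse with roll-off $\rho$, the train \eqref{G} is faster than the customary one by the factor $1+\rho$, and by Lemma~\ref{stat} this removes the dependence.

\section{Conclusion}
With an unlimited key and a known bound on Alice's relative gain at Willie, the random-power jammer of \cite{Sobers} yields a positive covert rate on continuous-time AWGN channels with any fixed delays. It suffices to signal at rate $2W$ and to turn the signals on and off slowly. This recovers both achievability results of \cite{LTG}. We have not tried to shorten the key or to optimize the constant $c$.

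\appendices
\section{Bandwidth of the Construction}
By Lemma~\ref{stat}, the expected energy spectrum of $wG$ is the convolution $|\hat p|^2*|\hat w|^2$. For $\eta>0$, the fraction of it outside $[-W-\eta,W+\eta]$ is therefore at most
\[
\frac{1}{\|w\|^2}\int_{|f|>\eta}|\hat w(f)|^2\,df
\le\frac{\|w'\|^2}{(2\pi\eta)^2\|w\|^2}=\frac1{(2\eta T)^2}.
\]

\section{A Variant with Finitely Many Pulses}
This appendix is not needed for Theorem~\ref{main}. It shows that finite sums of pulses centered in $[0,T]$, the form used in \cite{LTG}, work equally well if $\kappa=\int u^2|p(u)|^2du<\infty$. Root raised cosine pulses with positive roll-off meet this condition.

Apply the window to the symbols instead of the waveform:
\[
X(t)=\sqrt h\sum_{0<kh<T}w(kh)\,\xi_k\,p(t-kh).
\]
Then $X$ is strictly bandlimited and $\E\|X\|^2\le T$. Moreover,
\begin{align*}
\E\|X-wG\|^2&=h\int\sum_k|w(kh)-w(kh+u)|^2|p(u)|^2\,du\\
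&\le 2\pi^2\kappa\,(T+h)/T^2,
\end{align*}
because for each $u$ at most $2(T/h+1)$ terms are nonzero and $w$ is $(\pi/T)$-Lipschitz. Truncating $X$ to $[0,T]$ can only decrease the left side.

Let both transmitters use $X$, truncated or not, in place of $wG$, and let Bob keep his decoder. By \eqref{shift}, applied conditionally on the key, the joint law of the key and either receiver's observation changes by $O(T^{-1/2})$ in total variation. Thus \eqref{cov} and \eqref{rel} hold up to an additive $O(T^{-1/2})$, at the same rate $R$.

\end{document}
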